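# Sending Qubits over Byzantine Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The receiver of a Byzantine multiple access channel must recover the messages of the honest senders without knowing who they are. A classical receiver can test every hypothesis on a separate copy of the output, but a quantum receiver has only one copy. We ask whether qubits can be sent in this setting, and how many are lost. We assume finite dimensions and a private key between each sender and the receiver. We show that $N$ incompatible decoders can be replaced by one at a cost of $\lceil 2\log(4N)/\delta\rceil$ qubits, or bits, per sender. Each honest sender's error rises from $\epsilon$ to at most $(\sqrt\epsilon+\sqrt\delta)^2$. The logarithm is necessary: with $k$ senders, all but one of whom may collude, a single channel use can force a loss of $\log k-O(1)$. For a fixed number of senders and any family of coalitions, we determine the quantum capacity region. The formula is regularized in general and single-letter for dephasing channels.

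## I. Introduction

Users of a quantum network will often share a medium with parties they do not trust. A dishonest user can do more than a jammer: he holds a valid key, and the receiver will try to decode his message.

Without dishonest users, the quantum capacity region of a multiple access channel was found in [1]. Simultaneous decoding and compound versions were treated in [2]. For one sender and a quantum jammer of known identity, the random coding capacities were determined in [3].

Sangwan, Bakshi, Dey and Prabhakaran [4] introduced the classical Byzantine multiple access channel and found its random capacity region. Each sender uses a secret sparse subcode. The receiver runs one decoder for each possible adversary and keeps the answers that lie in the subcodes.

Cai and Deppe [5] studied classical messages over classical-quantum channels. They showed by example that measuring a dishonest sender's message can destroy an honest one, and gave rate regions that depend on the decoding order. The survey [6] presents this dependence as a quantum feature of the achievable rates.

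In this work the messages may be quantum. The receiver then cannot collect several estimates of a message and compare them, since extracting it once removes it from the output. We ask how much this costs, compared with a fictitious receiver who gives every decoder a fresh copy. Using random codes, and measuring the error of each honest sender separately, we prove the following.

1. At fixed error, merging $N$ decoders costs $O(\log N)$ qubits or bits per sender, whatever the channel, block length and message sizes (Theorem III.3).
2. With one perfect decoder for each of $k$ senders, the worst-case cost at fixed error $\delta\le 1/4$ is $\Theta(\log k)$ (Corollary III.4). The lower bound uses coalitions of $k-1$ senders. For classical channels this cost is zero.
3. For fixed $k$, the quantum capacity region is a regularized coherent information region. Telling the receiver who is dishonest does not enlarge it (Theorem III.6). For dephasing channels it is single-letter (Corollary III.7).

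To our knowledge, quantum messages have not previously been treated in this model.

Our receiver starts from decoding in a random order, rewards outcomes that lie in the secret subcodes, and renormalizes. The subcodes come from [4], and their quantum version is a form of authentication [7]. The normalization is the integral pretty good measurement of Beigi and Tomamichel [8]; see also [9]. We draw each sender's reward at random on a logarithmic scale. His probability of being rejected then integrates to a difference of two operator logarithms, in which the other senders' contributions cancel.

## II. Preliminaries

All Hilbert spaces are finite-dimensional, $\log$ has base 2, and $\mathcal S(A)$ is the set of states on $A$. We write $S$ for the von Neumann entropy and $I(Q\rangle B)=-S(Q|B)$ for the coherent information.

The logarithm is operator monotone and operator concave. The derivative of $\ln$ at $G>0$ is the completely positive map

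$$L_G(Y)=\int_0^\infty (G+s)^{-1}Y(G+s)^{-1}\,ds .$$

It satisfies $L_G(G)=I$ and $L_{cG}(cY)=L_G(Y)$ for $c>0$. By concavity,

$$L_G(Y)\le \ln G-\ln(G-Y)\qquad\text{whenever } G-Y>0. \tag{1}$$

**Definition II.1.** A *$k$-user Byzantine multiple access channel* is a quantum channel $\mathtt W:A_1\cdots A_k\to B$, together with a family $\mathfrak T\ni\emptyset$ of subsets of $[k]$. Its members are the possible coalitions of dishonest senders.

The model of [5] has classical inputs and coalitions of size at most one.

**Definition II.2.** In a *random code* of length $n$, sender $i$ has a message system $M_i$ of $b_i$ bits or qubits. He shares a finite random key $\gamma_i$ with the receiver, and the keys are independent. His encoder $M_i\to A_i^{\otimes n}$ depends on $\gamma_i$. The decoder is a single channel $B^{\otimes n}\to M_1\cdots M_k$ that depends on all keys.

An *attack* by $T\in\mathfrak T$ is any state on $A_T^{\otimes n}$, which may depend on the keys of $T$. Honest messages are independent. They are uniform if classical, and maximally entangled with a reference if quantum. The *error* of an honest sender is his error probability, or one minus his entanglement fidelity. The code has error $\epsilon$ if this is at most $\epsilon$, averaged over the keys, for every $T$, every attack and every $i\notin T$.

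The *random capacity region* is the closure of the set of limiting rates $(b_i/n)_i$ of codes with $n\to\infty$ and vanishing error.

We will use Haar random isometries as keys. They can be made finite at arbitrarily small cost in error. The sender uses the nearest point of a fine net, and the receiver samples an isometry conditioned on that point.

**Definition II.3.** An *$N$-decoder scheme* has keys and encoders as above, and $N$ key-dependent channels $\mathcal D_a:B^{\otimes n}\to M_{i(a)}$, $a\in[N]$. It has error $\epsilon$ if, for every $T\in\mathfrak T$ and $i\notin T$, some $\mathcal D_a$ with $i(a)=i$ has error at most $\epsilon$ under every attack by $T$.

Each $\mathcal D_a$ is evaluated on the undisturbed output, so a scheme need not be physically realizable. A code whose receiver is told $T$ gives a scheme with $N\le k|\mathfrak T|$.

## III. Quantum Message Transmission over Byzantine Multiple Access Channels

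### A. Impact of the Number of Senders

The example in [5] is repaired by changing the decoding order. The following example cannot be repaired by any choice of encoders, keys or decoder. Its proof is a net argument of the kind used in [10].

**Theorem III.1.** *Let $d=2^b\ge2$ and $k\ge 27d$, and let $\mathfrak T$ consist of all proper subsets of $[k]$. There is a channel for which a single use has both of the following properties.*

1. *There is a $k$-decoder scheme with $b$ qubits per sender and error zero.*
2. *In every random code with $m$ classical messages per sender, some attack leaves an honest sender with success probability at most $(1+11\sqrt{d/k})/m$.*

*The same holds for a classical-quantum channel, with bits in place of qubits.*

*Proof.* Let $D=dr$ with $r$ large, and put $\eta=\sqrt{27d/k}\le1$. Take independent Haar unitaries $U_j$ on $\mathbb C^d\otimes\mathbb C^r$, and set

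$$\mathcal N_j(\rho)=U_j(\rho\otimes I/r)U_j^\dagger .$$

Fix pure states $\phi_1,\dots,\phi_k$ and a unit vector $v$. The variables $\beta_j=r\langle v|\mathcal N_j(\phi_j)|v\rangle$ are independent with law $\mathrm{Beta}(r,D-r)$. Multiplying $\beta_j$ by an independent $\mathrm{Gamma}(D)$ variable gives a $\mathrm{Gamma}(r)$ variable. By Jensen's inequality, the moment generating function of $D\beta_j$ is therefore at most that of $\mathrm{Gamma}(r)$. For $X=\frac Dk\sum_j\mathcal N_j(\phi_j)-I$, Chernoff's bound gives

$$\Pr\bigl[\,|\langle v|X|v\rangle|>\eta\,\bigr]\le 2e^{-kr\eta^2/6}=2e^{-4.5D}.$$

There is a $1/4$-net of unit vectors of size at most $9^{2D}<e^{4.4D}$, and $\|X\|$ is at most twice the maximum of $|\langle v|X|v\rangle|$ on it. Also take a net of pure states on $\mathbb C^d$ with precision $\eta/(10d)$ in operator norm. Its size does not depend on $r$.

For large $r$, a union bound gives unitaries with $\|X\|\le2.1\eta$ for all pure $\phi_1,\dots,\phi_k$. By convexity,

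$$\frac1k\sum_j\mathcal N_j(\rho_j)\le\bigl(1+11\sqrt{d/k}\bigr)\frac ID\qquad\text{for all states }\rho_1,\dots,\rho_k. \tag{2}$$

Let $A_j=\mathbb C^d\oplus\mathbb C|*\rangle$. The channel first measures which senders are active, meaning that their input lies in $\mathbb C^d$.

- If only $j$ is active, it applies $\mathcal N_j$ to his input.
- If nobody is active, it outputs $I/D$, which equals $\mathcal N_j(I/d)$ for every $j$.
- Otherwise it delivers all inputs, in an output sector orthogonal to $\mathbb C^D$.

Decoder $j$ measures the sector. It then either applies $U_j^\dagger$ and discards $\mathbb C^r$, or keeps the $j$th input. This proves the first property.

For the second, let everyone except $j$ send $|*\rangle$. For fixed keys, message $x$ of sender $j$ produces a state $\mathcal N_j(\rho_{j,x})$. The decoder is a POVM $\{\Lambda_{\mathbf x}:\mathbf x\in[m]^k\}$, which we compress to $\mathbb C^D$. By (2), the success probability averaged over $j$ is

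$$\frac1m\sum_{\mathbf x}\operatorname{tr}\Bigl[\Lambda_{\mathbf x}\,\frac1k\sum_j\mathcal N_j(\rho_{j,x_j})\Bigr]\le\frac{1+11\sqrt{d/k}}m .$$

Averaging over the keys proves the claim. For the classical-quantum version, let the channel first measure all inputs in the standard basis. ∎

### B. Main Result

Consider an $N$-decoder scheme, and fix its keys. Let $d_i=2^{b_i}$. Let $\mathfrak M_i$ be the algebra of all operators on $M_i$ if the message is quantum, and of diagonal operators if it is classical.

The receiver appends an ancilla of dimension $\prod_i d_i^2$ in a fixed pure state, obtaining a system $\hat B$. Each $\mathcal D_a$ is then a unitary $U_a:\hat B\to M_{i(a)}\otimes K_a$ followed by discarding $K_a$. Define

$$\pi_a(X)=U_a^\dagger(X\otimes I)U_a,\qquad \mathcal P_a(Y)=\int\pi_a(u)^\dagger\, Y\,\pi_a(u)\,du,$$

where $u$ is Haar distributed on the unitary group of $\mathfrak M_{i(a)}$. The range of $\mathcal P_a$ commutes with $\pi_a(\mathfrak M_{i(a)})$. For a classical message, $\mathcal P_a$ is the measurement channel $C_E$ of [5], applied to the dilated decoder.

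The next lemma describes, in the Heisenberg picture, a receiver who repeatedly runs a random decoder and keeps the first estimate of each message.

**Lemma III.2.** *There is a unital completely positive map $F$ from $\mathfrak M_1\otimes\cdots\otimes\mathfrak M_k$ to the operators on $\hat B$ such that*

$$F(X_1\otimes\cdots\otimes X_k)=\frac1N\sum_a\pi_a(X_{i(a)})\,\mathcal P_a\Bigl(F\bigl(I_{i(a)}\otimes{\textstyle\bigotimes_{j\ne i(a)}}X_j\bigr)\Bigr). \tag{3}$$

*Proof.* If $F$ is unital and completely positive, so is each summand, since it is a product of two such maps with commuting ranges. The right side of (3) is thus an affine self-map of the compact convex set of these maps. It has a fixed point. ∎

**Theorem III.3.** *Suppose a Byzantine multiple access channel has an $N$-decoder scheme with error $\epsilon$, in which sender $i$ sends $b_i$ bits or qubits. For every integer $t\ge1$, it has a random code of the same length in which sender $i$ sends $\max(b_i-t,0)$ bits or qubits, respectively, with error at most*

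$$\Bigl(\sqrt\epsilon+\sqrt{2\log(4N)/t}\Bigr)^2 .$$

*Proof.*

**Encoding strategy.** Let $m_i=2^{\max(b_i-t,0)}$. Sender $i$ receives an additional key, a random isometry $V_i:\mathbb C^{m_i}\to M_i$. It is Haar distributed for a quantum message, and a uniformly random injection of basis vectors for a classical one. He applies $V_i$ and then his old encoder. Put $\Pi_i=V_iV_i^\dagger\in\mathfrak M_i$.

**Decoding strategy.** The receiver draws $\theta_1,\dots,\theta_k$ independently and uniformly from $[0,t]$. For an operator $X$ on the new message system of sender $i$, diagonal in the classical case, put

$$\kappa_i(X)=\frac{\operatorname{tr}X}{m_i}I+2^{\theta_i}V_iXV_i^\dagger,\qquad w_i=\kappa_i(I)=I+2^{\theta_i}\Pi_i .$$

Let $G=F(w_1\otimes\cdots\otimes w_k)\ge I$. The decoder is defined by its adjoint,

$$\mathcal D^*=L_G\circ F\circ(\kappa_1\otimes\cdots\otimes\kappa_k). \tag{4}$$

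This map is completely positive, and it is unital because $L_G(G)=I$. Hence $\mathcal D$ is a channel.

**Reduction to a perfect decoder.** Fix $T$, an attack, and a sender $i\notin T$. If $m_i=1$ his error is zero, so assume $m_i\ge2$. Let $\mathcal D_a$ be the decoder that Definition II.3 assigns to $(T,i)$. We drop the indices $i$ and $a$ from $d,m,V,\Pi,\theta,\pi,\mathcal P$.

Let $\omega$ consist of all old keys and all $V_j,\theta_j$ with $j\ne i$, and condition on it. The old encoder, the other inputs and $\mathtt W^{\otimes n}$ then define a channel $M_i\to\hat B$ that does not depend on $V$ or $\theta$. Let $Z:M_i\to\hat B\otimes E$ be its Stinespring isometry, and let $\epsilon_\omega$ be the error of $\mathcal D_a$ on this channel.

We have $\mathbb E\,\epsilon_\omega\le\epsilon$. Indeed, $\mathbb E\,\Pi_j/m_j=I/d_j$ for each honest $j$, and the attack, averaged over the new keys of $T$, is an attack on the old scheme.

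Define

$$Z_0=\int(\pi(u)^\dagger\otimes I_E)\,Z\,u\,du .$$

This is a contraction. It is the Hilbert–Schmidt projection of $Z$ onto the operators that satisfy

$$(\pi(X)\otimes I_E)Z_0=Z_0X\qquad\text{for all }X\in\mathfrak M_i. \tag{5}$$

Evaluating the integral, and omitting $I_E$, we find that $\operatorname{tr}(Z^\dagger Z_0)/d$ equals

$$\frac1d\sum_x\langle x|Z^\dagger\pi(|x\rangle\langle x|)Z|x\rangle\qquad\text{or}\qquad\frac1{d^2}\sum_{x,y}\langle x|Z^\dagger\pi(|x\rangle\langle y|)Z|y\rangle$$

in the classical and quantum cases. These are the success probability and the entanglement fidelity of $\mathcal D_a$. Therefore $\|Z-Z_0\|_2^2/d=\epsilon_\omega$.

The new error of sender $i$, averaged over $V$ and $\theta$, is a positive semidefinite quadratic form $q(Z)$. It satisfies $q(Y)\le\|Y\|_2^2/d$ for every operator $Y$. Hence

$$\sqrt{q(Z)}\le\sqrt{\epsilon_\omega}+\sqrt{q(Z_0)} . \tag{6}$$

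To bound $q(Z_0)$, let $\psi$ be a random pure state of the new message system. It is a uniform basis state in the classical case and Haar random in the quantum case. Put

$$\phi=V\psi V^\dagger,\qquad \rho_\phi=\operatorname{tr}_E Z_0\phi Z_0^\dagger,\qquad\bar\rho=\mathbb E\rho_\phi=\operatorname{tr}_E Z_0Z_0^\dagger/d .$$

Then $\operatorname{tr}\rho_\phi\le1$. By (5), $\rho_\phi$ is supported in the range of $\pi(\phi)\le\pi(\Pi)$, and $\mathcal P(\bar\rho)=\bar\rho$. Moreover,

$$q(Z_0)\le\tfrac32\,\mathbb E\operatorname{tr}\bigl[\rho_\phi\,\mathcal D^*((I-\psi)\otimes I)\bigr].$$

In the classical case this holds as an equality with factor 1. In the quantum case it holds as an equality with factor $(m+1)/m$. This is the usual relation between entanglement error and average error, which is valid for every completely positive map.

Write $g(X)=F(X\otimes\bigotimes_{j\ne i}w_j)$ and $G_0=g(I)\ge I$. Neither depends on $V$, $\psi$ or $\theta$, and $G=G_0+2^\theta g(\Pi)$. Since $\kappa_i(I-\psi)\le I+2^\theta(\Pi-\phi)$, we obtain

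$$\tfrac23\,q(Z_0)\le\mathbb E\operatorname{tr}\bigl[\rho_\phi L_G(G_0)\bigr]+\mathbb E\operatorname{tr}\bigl[\rho_\phi L_G(2^\theta g(\Pi-\phi))\bigr]. \tag{7}$$

The first term accounts for rejecting the honest sender. The second accounts for accepting a wrong message.

**Rejection.** We have

$$\frac{\partial}{\partial\theta}\log\bigl(2^{-\theta}G_0+g(\Pi)\bigr)=-L_G(G_0),$$

and consequently

$$t\,\mathbb E_\theta L_G(G_0)=\log\bigl(G_0+g(\Pi)\bigr)-\log\bigl(2^{-t}G_0+g(\Pi)\bigr). \tag{8}$$

For the first logarithm, use $g(\Pi)\le G_0$, then the invariance of $\bar\rho$, then operator concavity:

$$\mathbb E\operatorname{tr}\bigl[\rho_\phi\log(G_0+g(\Pi))\bigr]\le1+\operatorname{tr}\bigl[\bar\rho\,\mathcal P(\log G_0)\bigr]\le1+\operatorname{tr}\bigl[\bar\rho\log\mathcal P(G_0)\bigr].$$

For the second, keep only the term $a$ in (3); the other terms are positive. This gives $g(\Pi)\ge\pi(\Pi)\mathcal P(G_0)/N$, so

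$$2^{-t}G_0+g(\Pi)\ge2^{-t}\bigl(I-\pi(\Pi)\bigr)+\pi(\Pi)\mathcal P(G_0)/N .$$

The right side is positive definite and block diagonal with respect to $\pi(\Pi)$. By operator monotonicity and the support property of $\rho_\phi$,

$$\mathbb E\operatorname{tr}\bigl[\rho_\phi\log(2^{-t}G_0+g(\Pi))\bigr]\ge\operatorname{tr}\bigl[\bar\rho\log\mathcal P(G_0)\bigr]-\log N .$$

The terms containing $\mathcal P(G_0)$ cancel in (8). Thus the first term of (7) is at most $(1+\log N)/t$.

**Wrong acceptance.** Put $G'=G_0+2^\theta g(\phi)$. By (1),

$$L_G\bigl(2^\theta g(\Pi-\phi)\bigr)\le\ln G-\ln G' .$$

Condition on $\phi$ and $\theta$, which fixes $\rho_\phi$ and $G'$. The conditional mean of $\Pi-\phi$ is $\frac{m-1}{d-1}(I-\phi)\le2^{-t}I$. Concavity and $G_0\le G'$ give

$$\mathbb E[\ln G\mid\phi,\theta]\le\ln\bigl(G'+2^{\theta-t}G_0\bigr)\le\ln G'+2^{\theta-t}I .$$

So the second term of (7) is at most $\mathbb E\,2^{\theta-t}\le(\log e)/t$.

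Altogether,

$$q(Z_0)\le\frac{3(1+\log N+\log e)}{2t}<\frac{2\log(4N)}t .$$

Insert this in (6), square, and average over $\omega$ using Jensen's inequality. The slack in the last bound allows the keys to be made finite. ∎

Let $t^*(k,\delta)$ be the least $t$ such that, on every $k$-user channel, every zero-error $k$-decoder scheme can be replaced by a random code of the same length with error $\delta$ and message sizes $\max(b_i-t,0)$.

**Corollary III.4.** *For $0<\delta\le1/4$, both for classical and for quantum messages,*

$$\lfloor\log k\rfloor-9\le t^*(k,\delta)\le\lceil2\log(4k)/\delta\rceil .$$

*Proof.* The upper bound is Theorem III.3. For the lower bound we may assume $b=\lfloor\log k\rfloor-9\ge1$. Then $11\sqrt{2^b/k}<1/2$. On the channel of Theorem III.1, every single-use code with $b-t\ge1$ bits per sender therefore has error above $1/4$. A quantum code gives a classical code with no larger error, by sending and measuring basis states. ∎

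For a channel with classical output, all $k$ decoders can be run side by side at no cost. The loss in Corollary III.4 is thus due entirely to incompatibility.

We now fix $k$ and let the block length grow.

**Definition III.5.** An *input family* of length $\ell$ assigns to each sender a pure state $\psi_i$ on $Q_iQ_i'$, an independent finite random variable $Y_i$, and channels $\mathcal E_i^y:Q_i'\to A_i^{\otimes\ell}$ selected by $Y_i$. For $T\in\mathfrak T$, put $H=[k]\setminus T$. The honest inputs and a state $\sigma\in\mathcal S(A_T^{\otimes\ell})$ define a state on $Q_HY_HB^{\otimes\ell}$.

A vector $R\ge0$ is *admissible* if some input family, with $\dim Q_i=1$ whenever $R_i=0$, satisfies

$$\ell\sum_{i\in J}R_i\le\min_\sigma I(Q_J\rangle B^{\otimes\ell}Q_{H\setminus J}Y_H)\qquad\text{for all }T\in\mathfrak T,\ J\subseteq H. \tag{9}$$

**Theorem III.6.** *The random capacity region for quantum messages is the closure of the set of admissible vectors. It is unchanged if the receiver is told $T$.*

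*Proof.*

**Converse.** Take a code of length $n$ with error $\epsilon$, whose receiver may know $T$. Use its encoders as an input family, with $\ell=n$, $Y_i=\gamma_i$ and $\psi_i$ maximally entangled. For a sender of limiting rate zero, absorb a maximally mixed message into the encoder and take $Q_i$ trivial.

Let the attack $\sigma$ be independent of the keys. The keys of $T$ are then private randomness of the receiver. For a nonempty set $J$ of honest senders of positive rate, the joint entanglement fidelity is at least $1-k\epsilon$. Data processing and the quantum Fano inequality bound the right side of (9) below by $(1-2k\epsilon)\sum_{i\in J}b_i-1$. Hence, for large $n$, the rates $((1-2k\epsilon)b_i-1)/n$ for the senders of positive rate, and zero for the rest, are admissible.

**Direct part.** It suffices to construct encoders that do not depend on $T$ and, for each $T$, a decoder with vanishing error. Theorem III.3, with $N\le k|\mathfrak T|$ and $t=\lceil\sqrt n\rceil$, then merges the decoders. The construction combines the de Finetti argument of [3] with the decoupling expansion of [2], [11].

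By blocking, assume $\ell=1$. Fix a small $\eta>0$. The keys include $n$ independent samples of each $Y_i$, which select the maps $\mathcal E_i^y$.

For a sender with $R_i>0$, take the most probable Schmidt type of $\psi_i^{\otimes n}$. It has probability at least $1/\mathrm{poly}(n)$. Projecting onto it gives a maximally entangled state on permutation-invariant subspaces of dimension $\hat d_i=2^{nS(Q_i)-o(n)}$. Put $m_i=2^{\lfloor n(R_i-2\eta)\rfloor}$. Since (9) implies $R_i\le S(Q_i)$, we have $m_i\le\hat d_i$ for large $n$. The sender embeds his message in the type subspace of $Q_i'^{\otimes n}$ by a Haar random isometry $V_i$, which is part of his key.

Fix $T$. By the de Finetti reduction [12] and Carathéodory's theorem, there is a state

$$\zeta=\sum_{s=1}^r q_s\sigma_s^{\otimes n},\qquad r\le\mathrm{poly}(n),$$

such that every permutation-invariant state on $A_T^{\otimes n}$ is at most $\mathrm{poly}(n)\,\zeta$.

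It is enough to obtain exponentially small error against $\zeta$, with a decoder that ignores the keys of $T$. To see this, let the receiver apply a random permutation $\nu$ to $B^{\otimes n}Y_H^n$ and decode with the keys $\nu V_i$. For every $\nu$ these keys have the original distribution. The error against any attack then equals the original error against its symmetrization, which is at most $\mathrm{poly}(n)$ times the error against $\zeta$.

Let $v_s$ purify the one-letter state on $Q_HY_HB$ for the input $\sigma_s$, with purifying system $E_0$. Put

$$v=\sum_s\sqrt{q_s}\,|s\rangle\otimes v_s^{\otimes n},$$

and let $E$ consist of the register $s$ and $E_0^{\otimes n}$. Below, $J$ ranges over nonempty sets of honest senders of positive rate, with $R_J=\sum_{i\in J}R_i$ and $m_J=\prod_{i\in J}m_i$. By duality, (9) gives $S(Q_J|E_0)_{v_s}\ge R_J$.

We use the quantum equipartition theorem [13], combined with Uhlmann's theorem, in the following form. There is $c>0$, depending only on $\eta$ and $\dim Q_H$, such that for large $n$ each $v_s^{\otimes n}$ is within $2^{-cn}$ of a vector whose marginal on $Q_J^{\otimes n}E_0^{\otimes n}$ is at most $2^{-n(S(Q_J|E_0)-\eta)}I\otimes\tau_s$, for some state $\tau_s$.

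Substitute these vectors in $v$. The pinching inequality for the register $s$ costs a factor $r$. Projecting onto the chosen types and renormalizing costs another polynomial factor. Let $\hat\rho$ be the normalized state obtained from $v$ by this projection, and $\hat\rho_J$ its marginal on $Q_J^{\otimes n}E$. We obtain an operator $\rho_J'\ge0$ and a state $\tau_J$ with

$$\|\hat\rho_J-\rho_J'\|_1\le\mathrm{poly}(n)2^{-cn},\qquad\rho_J'\le\mathrm{poly}(n)2^{-n(R_J-\eta)}I\otimes\tau_J . \tag{10}$$

Encoding a maximally entangled message by $V_i$ is equivalent to applying $\Theta_i(X)=(\hat d_i/m_i)V_i^{\mathsf T}X\overline{V_i}$ to the $i$th reference of $\hat\rho$. The mean of this map is $X\mapsto\operatorname{tr}(X)I/m_i$. For Hermitian $X$ on this reference and any other system, the Haar second moment is

$$\mathbb E\|\Theta_i(X)\|_2^2=\frac{\hat d_i(m_i\hat d_i-1)}{m_i(\hat d_i^2-1)}\|X\|_2^2+\frac{\hat d_i(\hat d_i-m_i)}{m_i(\hat d_i^2-1)}\|\operatorname{tr}_iX\|_2^2 .$$

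The two coefficients are at most $1$ and $1/m_i$. So $\Delta_i=\Theta_i-\mathbb E\Theta_i$ satisfies $\mathbb E\|\Delta_i(X)\|_2^2\le\|X\|_2^2$. It also satisfies $\mathbb E\|\Delta_i(X)\|_1\le2\|X\|_1$.

Put $\Delta_J=\bigotimes_{i\in J}\Delta_i$, and expand $\bigotimes_i(\Delta_i+\mathbb E\Theta_i)$. The state of the message references and $E$ is then within $\sum_J\|\Delta_J(\hat\rho_J)\|_1$, in trace norm, of the product of the maximally mixed state and $\hat\rho_E$. Hölder's inequality gives $\|X\|_1\le\sqrt{m_J}\,\|\tau_J^{-1/4}X\tau_J^{-1/4}\|_2$ for $X=\Delta_J(\rho_J')$, with inverses taken on the support. By independence of the $V_i$ and (10),

$$\mathbb E\|\Delta_J(\hat\rho_J)\|_1\le2^k\|\hat\rho_J-\rho_J'\|_1+\sqrt{m_J}\,\|\tau_J^{-1/4}\rho_J'\tau_J^{-1/4}\|_2\le\mathrm{poly}(n)\bigl(2^{-cn}+2^{-n\eta/2}\bigr).$$

The receiver holds the purifying system $B^{\otimes n}Y_H^n$. Uhlmann's theorem now gives a decoder with exponentially small mean error against $\zeta$. ∎

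If $\mathfrak T$ contains every set $[k]\setminus\{i\}$, the region is the box $\prod_i[0,C_i]$. Here $C_i$ is the random coding capacity of [3] for sender $i$, with all other inputs given to the jammer. This follows directly from Theorem III.3 with $N=k$, for any mixture of classical and quantum messages. In particular, the order dependence in the two-user region of [5] is not a loss of capacity.

We end with a class of channels that needs no regularization. A *dephasing channel* is given by unit vectors $e_x\in E$, for $x\in X_1\times\cdots\times X_k$, and acts as

$$\mathtt W(|x\rangle\langle x'|)=\langle e_{x'}|e_x\rangle\,|x\rangle\langle x'| .$$

**Corollary III.7.** *For a dephasing channel, the random capacity region for quantum messages is the closure of the set of $R\ge0$ such that, for some finite distribution $p(u)\prod_ip_i(x_i|u)$,*

$$\sum_{i\in J}R_i\le\sum_up(u)\min_{x_T}S(X_J|E)_{u,x_T}\qquad\text{for all }T\in\mathfrak T,\ J\subseteq H=[k]\setminus T .$$

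*The entropy is evaluated on $\sum_{x_H}\prod_{i\in H}p_i(x_i|u)\,|x_J\rangle\langle x_J|\otimes|e_x\rangle\langle e_x|$.*

*Proof.* For the direct part we may assume that $p(u)$ is rational. Take a sequence $u_1,\dots,u_\ell$ of type $p$, identity encoders, and

$$|\psi_i\rangle=\bigotimes_l\sum_x\sqrt{p_i(x|u_l)}\,|x\rangle|x\rangle .$$

Omit the reference if $R_i=0$. It suffices to check (9) for sets $J$ of senders of positive rate.

Purify $\sigma$ by a system $E'$. The coherent information in (9) equals $S(Q_J|E^{\otimes\ell}E')$. The receiver holds a copy of all letters, so the state on $Q_JE^{\otimes\ell}E'$ is a mixture over $x_T^\ell$. Each component is a product of the states in the statement and a state on $E'$. Concavity of conditional entropy gives the required lower bound.

For the converse, take any input family and a basis state $\sigma=|x_T^\ell\rangle\langle x_T^\ell|$. Decompose each honest sender's state on $Q_iA_i^{\otimes\ell}$, given $Y_i$, into pure states. By convexity, the coherent information in (9) is at most the average of $S(Q_J|E^{\otimes\ell})$ over these components.

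In each component, the state on $Q_JE^{\otimes\ell}$ has the form

$$\sum_{x_J^\ell}p(x_J^\ell)\,\phi_{x_J^\ell}\otimes\rho_{x_J^\ell}$$

with every $\phi_{x_J^\ell}$ pure. Its entropy is at most $S(X_J^\ell E^{\otimes\ell})$. By concavity and strong subadditivity, the average is therefore at most $\sum_lS(X_{J,l}|E_l)$, evaluated on the senders' averaged letter distributions. These are independent across senders and do not depend on $T$ or $J$. Minimize over each letter of $x_T^\ell$, and let $u$ be uniform on $[\ell]$. ∎

For example, let three senders each send one qubit, and let the channel flip all three phases together with probability $p$, as in the two-sender example of [1]. The entropies in Corollary III.7 are concave and invariant under bit flips, so uniform letters are optimal. With at most one dishonest sender, the region is

$$0\le R_i\le1,\qquad R_i+R_j\le2-h(p)\quad(i\ne j),$$

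where $h$ is the binary entropy.

## IV. Conclusion and Future Directions

With private keys and a fixed number of senders, qubits cross a Byzantine multiple access channel at the same rates as if the receiver knew the dishonest senders. Incompatibility of the decoders still has a cost, which in the worst case is $\Theta(\log k)$ per sender at fixed small per-sender error.

We do not know the optimal dependence of this cost on $\delta$. The question matters if all honest messages must be correct simultaneously, because the union bound then gives only $O(\delta^{-1}k\log N)$. Our lower bound uses large coalitions and does not settle the case of a single dishonest sender. We have also not addressed codes without keys, or the complexity of the decoder (4).
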